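# The Price of Unlogged Chance Events in Empirical Game-Theoretic Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical game-theoretic analysis (EGTA) estimates a game model from simulated play. In its tree-exploiting variant, the simulator reports selected chance events along with the payoffs. We ask how many simulations it costs to leave an event unreported. For every two-player game tree and every logging rule, we determine the number of simulations needed to estimate all strategy-profile payoffs within $\varepsilon$. The answer is given by an explicit concave program. It is tight up to logarithmic factors and a polynomial in the branching of the players' own moves. For games played in fixed rounds, it becomes a closed formula that depends on who observes each event and not on when the event occurs. For example, with $b$ private types per player, the cost is about $b/\varepsilon^2$ if both types are logged, $b^2/\varepsilon^2$ if one is, and $\min\{b^3/\varepsilon^2,\ b^2/\varepsilon^4\}$ if neither is. The last rate requires no rank assumption on the payoffs. It does require iterative model refinement: any simulation plan fixed in advance needs order $b^3/\varepsilon^2$ runs.

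## 1 Introduction

*Empirical game-theoretic analysis* studies a game through a simulator that returns noisy payoffs for chosen strategy profiles. Konicki, Chakraborty, and Wellman (2022) introduced *tree-exploiting EGTA* (TE-EGTA), in which the simulator also reports some of Nature's moves and the analyst fits an extensive-form model. Their experiments vary the set of reported events, and estimation error falls as that set grows. They also expect that, in one of their games, it would matter little whether the first event or a later one is reported. Their theoretical guarantee counts the profiles that share a path, and does not say what an event is worth to an analyst who uses the simulator as well as possible.

This paper answers that question for two players. We separate two things that coincide in TE-EGTA: the events in the analyst's tree and the events in the simulator's log. An analyst who knows that a player conditions on an event can use this knowledge even if the outcome is never reported. The goal is the one used to evaluate TE-EGTA, a uniform $\varepsilon$-approximation of all profile payoffs.

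We introduce the *ambiguity* of a logging rule. For each report and each information set, it counts the opponent information sets that could have occurred on the same play, with the count capped at $\varepsilon^{-2}$. Theorem 1 shows that the optimal number of simulations is the ambiguity divided by $\varepsilon^2$, tree by tree and rule by rule. The two sides of the theorem differ by logarithms and by a polynomial in the branching of the players' moves. The theorem therefore settles the dependence on chance events, which are what TE-EGTA coarsens, while leaving the exact dependence on actions open.

The cap is the unexpected part. With nothing logged, $b$ types per player give about $b^2$ unknown parameters and $4^b$ profiles, and optimal experimental design calls for $b^3/\varepsilon^2$ simulations. We show that $\tilde O(b^2/\varepsilon^4)$ also suffice, and that the better of these two rates is optimal.

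*Outline.* §2 sets up the model and reviews earlier bounds. §3 defines ambiguity and presents our estimation procedure. §4 states the main theorem. §5 applies it to games played in fixed rounds and compares it with existing methods. §6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Extensive-Form Games

**Tree structure.** We consider finite games with perfect recall, played by players 1 and 2 and by Nature. The set of leaves is $T$. At an information set (*infoset*) $I$, its owner chooses from a set $\Pi(I)$ of at least two actions. Each chance node $h$ has its own outcome distribution $P(\cdot\mid h)$. Let
$$A_j=\max_{t\in T}\ \prod_{I\text{ of player }j\text{ on the path to }t}|\Pi(I)|,\qquad A=A_1A_2 .$$
We call $A$ the *move branching*. It does not depend on how many outcomes the chance nodes have.

For convenience, each player also gets a *dummy* infoset that has no actions and lies on every path. Including the dummy, a path meets at most $1+\log_2A_j\le A_j$ infosets of player $j$. Let $d=2+\sum_I|\Pi(I)|$.

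**Strategies and payoffs.** A strategy $\sigma_j$ gives a distribution over actions at each infoset of player $j$. A profile $\boldsymbol\sigma$ reaches leaf $t$ with probability $r_0(t)\,r_1(t,\sigma_1)\,r_2(t,\sigma_2)$, the product of the contributions of Nature and the players. Each leaf has a payoff distribution on $[-1,1]^2$ with mean $u(t)$. We write $U_j(\boldsymbol\sigma)$ for player $j$'s expected payoff.

**Running example.** In $\mathrm{Types}(b)$, Nature draws two events $e_1,e_2\in\{1,\dots,b\}$, possibly correlated. Player $j$ sees only $e_j$ and picks an action in $\{-1,1\}$. Here $A=4$, and there are $4^b$ pure profiles.

### 2.2 Simulation with Partial Logs

**Logging rules.** A *logging rule* is any map $\ell$ from $T$ to a finite set $O$ of *reports*. The analyst knows the tree, its infosets, and $\ell$, but not the chance probabilities or the payoff distributions. In one *simulation*, the analyst submits a pure profile, play reaches a leaf $t$, and the analyst sees $\ell(t)$ and one payoff sample. A constant $\ell$ gives the feedback of normal-form EGTA. Reporting a chosen set of events gives the feedback of TE-EGTA.

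**Definition 1.** The *simulation cost* $m^*(\varepsilon)$ is the least budget for which some adaptive, randomized procedure returns estimates with
$$\max_{j,\boldsymbol\sigma}|\hat U_j(\boldsymbol\sigma)-U_j(\boldsymbol\sigma)|\le\varepsilon$$
with probability at least $2/3$, for all chance probabilities and payoff distributions.

This is the uniform approximation of Areyan Viqueira et al. (2019). It makes every Nash equilibrium of the model a $2\varepsilon$-Nash equilibrium of the game.

**Earlier bounds.** When trajectories are visible, importance sampling evaluates many policies from shared data (Kearns et al. 1999; Jia et al. 2023; Chen et al. 2024). This gives $O(b/\varepsilon^2)$ for $\mathrm{Types}(b)$ with both events logged. Near-optimal bounds are known for finding one equilibrium of a zero-sum game when each learner sees its own infosets (Bai et al. 2022; Fiegel et al. 2023). Konicki et al. (2025) study the omission of events experimentally.

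When nothing is logged, payoff estimation is a linear bandit problem, to which optimal design applies (Katz-Samuels et al. 2020). Maiti et al. (2026) study adaptivity for best-arm identification in this setting, and Dragazis et al. (2026) study the evaluation of many policies. For $\mathrm{Types}(b)$, an optimal fixed design gives $O(b^3/\varepsilon^2)$. Huang et al. (2021) save a factor of the dimension in bilinear bandits by using the noisy power method of Hardt and Price (2014). Their bounds depend on rank or spectral gaps, and their queries range over a Euclidean ball. Our payoff matrices have arbitrary rank, and our queries are bounded coordinatewise. We know of no earlier characterization for partial logs.

## 3 Model Estimation from Partial Logs

Throughout, $c$ and $C$ are positive absolute constants whose values may change between statements.

### 3.1 The Ambiguity of a Logging Rule

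Call infosets $I$ and $J$ of different players *adjacent under $o$* if some leaf with report $o$ has both on its path. Dummies are included. Let $\deg_o(I)$ be the number of infosets adjacent to $I$ under $o$.

**Definition 2.** For an integer $\kappa\ge1$, put $n_o(I)=\min\{\deg_o(I),\kappa\}$. The *ambiguity* of $\ell$ is
$$K(\kappa)=\max_{p}\Bigg(\sum_I\sqrt{\sum_{o\in O}p_o\,n_o(I)}\Bigg)^2,$$
where $p$ ranges over distributions on $O$ and $I$ ranges over the infosets of both players.

The expression in parentheses is concave in $p$. Its optimality condition will give both the noise levels in our procedure and Nature's probabilities in our lower bound.

**Lemma 1.** Let $(n_o(I))$ be any array of nonnegative integers with a positive entry for each $I$. Let $p$ maximize $W=\sum_Iw_I$, where $w_I=(\sum_op_on_o(I))^{1/2}$. Then every $w_I$ is positive, and $\sum_In_o(I)/w_I\le W$ for every $o$.

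### 3.2 The Game Model as a Matrix

We estimate one player's payoff at a time, and write $Y$ for its sample and $U$ for its expectation. Index $\mathbb R^d$ by the two dummies and the pairs $(I,\pi)$ with $\pi\in\Pi(I)$. Define
$$\phi_I(\pi)=\mathbf e_{(I,\pi)}-\frac1{|\Pi(I)|}\sum_{\pi'\in\Pi(I)}\mathbf e_{(I,\pi')},$$
and let $\phi_I=\mathbf e_I$ for a dummy. Then $\|\phi_I\|_2\le1$ and $\|\phi_I\|_1\le2$.

Let $\psi_j(t)$ be the sum of these vectors over player $j$'s dummy and moves on the path to $t$. With $\bar{\mathbb E}$ denoting expectation when both players move uniformly at random, set
$$M_t=\psi_1(t)\psi_2(t)^\top+\psi_2(t)\psi_1(t)^\top,\qquad M=\bar{\mathbb E}[YM_t],\qquad\mathcal M=\operatorname{conv}\{\pm M_t:t\in T\}.$$
The set $\mathcal M$ is known and contains $M$. Its members have entrywise $\ell_1$ norm at most $8A$.

**Proposition 1.** Every $\hat M\in\mathcal M$ yields a game model on the given tree, with payoff $\hat U$, such that the following holds. If $-D\preceq M-\hat M\preceq D$ for a diagonal matrix $D$, then $\max_{\boldsymbol\sigma}|\hat U(\boldsymbol\sigma)-U(\boldsymbol\sigma)|\le A\operatorname{tr}D$.

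Diagonal certificates of this kind are the duals of the usual semidefinite relaxation of the cut norm (Alon and Naor 2006).

### 3.3 Matrix–Vector Products from Simulation

An *$(\eta,\lambda)$-oracle*, for $\eta\in\mathbb R^d_{>0}$, answers a query $z\in[-1,1]^d$ with $Mz+\xi$. Queries arrive in rounds. Conditionally on the past, each answer and each direction $a$ fixed before the round satisfy
$$\Pr\Big(|\langle a,\xi\rangle|>\big(\textstyle\sum_ia_i^2\eta_i^2\big)^{1/2}\Big)\le8e^{-\lambda}.\tag{1}$$
Errors within a round may be correlated.

We build this oracle from score-function estimates (Williams 1992). If $\deg_o(I)\le\kappa$, the contribution of $(I,o)$ is estimated from uniform play, and one data set serves $\kappa$ queries. Otherwise the opponent plays a strategy that encodes the query, and each query gets a $1/\kappa$ share of the budget. In both cases the variance scales with $n_o(I)$.

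**Proposition 2.** Let $\lambda\ge1$, and let $m\ge\max\{K(\kappa),\kappa\}$ be an integer. With probability at least $1-2de^{-\lambda}$, a pilot of $m$ simulations yields an $(\eta,\lambda)$-oracle with known $\eta$ and
$$\|\eta\|_1\le CA^3\lambda^{3/2}\sqrt{K(\kappa)/m}.$$
The oracle answers any $\kappa$ simultaneous queries with at most $5m$ simulations.

### 3.4 Iterative Model Refinement

It remains to learn $M$ from about $\varepsilon^{-2}$ queries. Fitting a model to that many well-chosen tests is the idea behind weak regularity (Frieze and Kannan 1999) and iterative private data release (Gupta et al. 2012). Matrix recovery from accurate products is studied by Jambulapati et al. (2023) and Amsel et al. (2025). We face two further constraints. The oracle's noise is nearly as large as the target error, and data can be shared only within a round, so there must be few rounds.

The procedure **Refine** maintains a model $\hat M$ and a certificate $D$, and halves $\operatorname{tr}D$ in each epoch. An epoch builds candidate models $M_1,\dots,M_k$ and coordinate projections $P_1,\dots,P_k$. Its queries are the coefficients of *probes*, which are vector polynomials in a formal variable $\zeta$. A probe of order $l$ is generated afresh by
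$$x_0=g_0,\qquad x_h=P_h\Big(x_{h-1}+\zeta D^{-1}\big(\operatorname{ans}(x_{h-1})-M_hx_{h-1}\big)\Big)+g_h\quad(1\le h\le l).\tag{2}$$
Here $g_h$ has degree $h$ and independent standard Gaussian coefficient vectors. The map $\operatorname{ans}$ acts on each coefficient $x$ by querying $x/k^2$ and multiplying the answer by $k^2$. The recursion amplifies directions in which earlier candidates were wrong, and the projections keep the queries bounded.

> **Refine**
>
> **Require:** an $(\eta,\lambda)$-oracle, the set $\mathcal M$, a bound $\rho$ on its $\ell_1$ norms, and a target $\alpha$.
>
> 1. Set $k=4096\lambda$, $F=\operatorname{diag}(k^9\eta_i+\alpha/(8d))$, and $D=2\rho\,\mathrm{Id}+F$. Pick any $\hat M\in\mathcal M$.
> 2. While $\operatorname{tr}D>\alpha$:
>    - For $l=1,\dots,k$:
>      - *Fit.* Draw $\nu=\lceil(k^7\rho/\alpha)^2\rceil$ probes of order $l-1$ and query their coefficients $x$. Choose $M_l\in\mathcal M$ with $-D\preceq M_l-\hat M\preceq D$ to minimize $\sum_x\|\operatorname{ans}(x)-M_lx\|_1$.
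>      - *Test.* Draw $k$ new probes of order $l-1$ and query their coefficients. Let $S_l$ contain each $i$ such that $|\operatorname{ans}(x)_i-(M_lx)_i|>D_{ii}$ for one of these coefficients $x$. Let $P_l$ zero the coordinates in $S_l$.
>    - With $S=\bigcup_lS_l$, set $\hat M\leftarrow\frac1k\sum_lM_l$ and $D\leftarrow\frac18D+66\,D\operatorname{diag}(\mathbf 1_S)+F$.
> 3. Return $\hat M$ and $D$.

The procedure aborts if a query leaves the cube or an epoch fails to halve the trace. Each fitting step is a convex program.

**Proposition 3.** Let $\mathcal M$ be any compact convex set of symmetric $d\times d$ matrices with entrywise $\ell_1$ norm at most $\rho$, where $\rho\ge1$, and let $M\in\mathcal M$. Let $\alpha,\delta\in(0,1/2]$ and $\lambda=\lceil C\log(d\rho/(\alpha\delta))\rceil$. If $\|\eta\|_1\le\alpha/(8k^9)$, then with probability at least $1-\delta$, **Refine** returns $\hat M\in\mathcal M$ with $-D\preceq M-\hat M\preceq D$ and $\operatorname{tr}D\le\alpha$. It makes $\lambda^{O(1)}\rho^2/\alpha^2$ queries in $O(\lambda^3)$ rounds.

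## 4 Simulation Cost: Theoretical Results

Our main result is that this procedure is near-optimal on every tree and under every logging rule.

**Theorem 1.** For every two-player tree with perfect recall, every logging rule, and every $0<\varepsilon\le1/500$,
$$\frac{c}{A^4}\cdot\frac{K(\lceil\varepsilon^{-2}\rceil)}{\varepsilon^2}\ \le\ m^*(\varepsilon)\ \le\ \Big(A\log\frac d\varepsilon\Big)^{C}\cdot\frac{K(\lceil\varepsilon^{-2}\rceil)}{\varepsilon^2}.$$
The upper bound uses $O(\log^3(dA/\varepsilon))$ rounds of adaptivity. The lower bound holds even for zero-sum games whose chance probabilities are disclosed to the analyst.

The logging rule is arbitrary. It may report an event on some branches only, merge outcomes, or reveal actions. Some dependence on $A$ is unavoidable, because a matrix game has $K\le32$ and $A$ unrelated payoff entries.

## 5 Application to Layered Games

### 5.1 The Value of an Event

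Call a game *layered* if every play follows the same sequence of steps. Each step is either a chance event $e$ with $b_e$ outcomes or a move by a fixed player with a fixed number of actions. At each move, the mover observes a fixed subset of the earlier steps. Chance probabilities and payoffs may depend on the whole history. The first two experimental games of Konicki et al. (2022) are layered.

Let $E_j$ be the set of events that player $j$ observes by her last move, and let the simulator report the events in a set $L$. Write $b(E)=\prod_{e\in E}b_e$.

**Corollary 1.** In a layered game with $\varepsilon\le1/500$, up to factors polynomial in $A$ and $\log(d/\varepsilon)$,
$$m^*(\varepsilon)\approx\frac1{\varepsilon^2}\sum_{j=1}^2b(E_j)\;b(E_j\setminus L)\;\min\Big\{b\big(E_{3-j}\setminus(E_j\cup L)\big),\ \frac1{\varepsilon^2}\Big\}.$$

Within these factors, omitting an event seen by both players multiplies the cost by its number of outcomes, whatever else is logged. Omitting an event seen by neither costs nothing. The order of events plays no role, which supports a minimax version of the expectation of Konicki et al. about early and late events.

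Private events interact with each other. For $\mathrm{Types}(b)$, the following rates are tight up to logarithmic factors.

| Events logged | Simulation cost |
|---|---|
| both | $b/\varepsilon^2$ |
| one | $b^2/\varepsilon^2$ |
| neither | $\min\{b^3/\varepsilon^2,\ b^2/\varepsilon^4\}$ |

At fixed accuracy and large $b$, logging one type thus saves at most logarithmic factors, while logging both saves a factor of about $b$.

### 5.2 Comparison with Existing Methods

Fixed designs miss the last rate in the table, and the TE-EGTA estimator misses the first. That estimator multiplies empirical chance frequencies by leaf averages and sums over the leaves visited so far.

**Proposition 4.** Consider $\mathrm{Types}(b)$ with $b\ge30$ and $\varepsilon\le1/4$.

(a) If neither event is logged, any procedure that meets Definition 1 and chooses all its profiles in advance uses at least $b^3/(384\varepsilon^2)$ simulations.

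(b) If both events are logged, the TE-EGTA estimator needs more than $b^2/100$ simulations to meet Definition 1, however the profiles are chosen.

Part (a) adapts the rank-one information argument described by Huang et al. (2021). Part (b) concerns budgets too small to simulate every profile, which lie outside the setting analyzed by Konicki et al.

## 6 Conclusions and Future Work

We have determined how the cost of approximating a two-player game depends on the chance events that its simulator reports. An analyst who knows the tree can omit an event at a price that is at most linear in its number of outcomes in layered games, up to the factors in Corollary 1. The price is smaller for some private events, and obtaining that saving can require iterative refinement.

The results are worst-case. They are informative when chance branching is large relative to $A$, which itself grows exponentially with the number of moves. The exponents in our upper bound are large, and we do not claim that **Refine** is practical as written. Finding the exact dependence on $A$ is open. So is the case of three or more players, where the payoff matrix becomes a tensor and our spectral argument does not apply.

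## Appendix A: Omitted Proofs

We use the following standard facts (Boucheron et al. 2013; Szarek 1976).

- *Bernstein's inequality.* The average of $m$ i.i.d. variables with variance at most $V$ and magnitude at most $B$ is within $\sqrt{2V\lambda/m}+2B\lambda/m$ of its mean, except with probability $2e^{-\lambda}$.
- *Gaussian concentration.* An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $L\sqrt{2\lambda}$ with probability at most $e^{-\lambda}$.
- *Khintchine's inequality.* For independent uniform signs $\epsilon_i$, we have $\mathbb E|\sum_ia_i\epsilon_i|\ge\|a\|_2/\sqrt2$.

The lower bounds follow the methods of Assouad and Fano (Tsybakov 2009).

### A.1 Proofs for Sections 3.1 and 3.2

**Proof of Lemma 1.** Move $p$ toward the point mass at $o$. A term with $w_I>0$ has derivative $(n_o(I)-w_I^2)/(2w_I)$. A term with $w_I=0$ is nondecreasing, and has derivative $+\infty$ if $n_o(I)>0$. Maximality excludes this last case for every $o$, so every $w_I$ is positive. The derivatives sum to at most zero, which is the stated inequality. ∎

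**Proof of Proposition 1.** Given $\sigma_j$, define a vector $x_j$ supported on player $j$'s coordinates. It equals 1 at the dummy. At $(I,\pi)$ it equals the product of $|\Pi(I')|\,\sigma_j(\pi'\mid I')$ over her moves $(I',\pi')$ up to and including $(I,\pi)$. Perfect recall makes this well defined, and its entries lie in $[0,A_j]$.

The average of $x_j$ over the actions at $I$ is its value at her preceding move, or 1 if there is none. Hence $\langle x_j,\psi_j(t)\rangle$ telescopes to the ratio of $r_j(t,\sigma_j)$ to its value under uniform play. It follows that $U(\boldsymbol\sigma)=x_1^\top Mx_2$.

Write $\hat M=\sum_tq_tM_t$. In the model, let Nature move uniformly, and give leaf $t$ the utility $q_t/\bar r(t)$. Here $\bar r(t)$ is the probability of $t$ when all moves are uniform. (These utilities need not lie in $[-1,1]$.) The same calculation gives $\hat U(\boldsymbol\sigma)=x_1^\top\hat Mx_2$.

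The vector $z=x_1/A_1+x_2/A_2$ lies in $[0,1]^d$. Therefore
$$\tfrac2A\,|U(\boldsymbol\sigma)-\hat U(\boldsymbol\sigma)|=|z^\top(M-\hat M)z|\le\operatorname{tr}D.\qquad∎$$

### A.2 Proofs for Section 3.3

**Proof of Proposition 2.** Take $w_I$ and $W=\sqrt{K(\kappa)}$ from Lemma 1. Put $v_I=\bar{\mathbb E}\,n_{\ell(t)}(I)$. By Definition 2, $\sum_I\sqrt{v_I}\le W$.

We estimate $\bar{\mathbb E}[Y\psi_1(t)\langle\psi_2(t),z\rangle]$, which is the part of $Mz$ on player 1's coordinates. The other part is symmetric. Given a report $o$, call an infoset $I$ of player 1 *low* if $\deg_o(I)\le\kappa$, and *high* otherwise. Fix a direction $a$, let $a_I$ be its block at $I$, and put
$$V=\sum_Iv_I\|a_I\|_2^2,\qquad B=\max_Iw_I\|a_I\|_2 .$$
Lemma 1 gives $\sum_In_o(I)\|a_I\|_2\le WB$ for every $o$.

We use one observation repeatedly. Suppose a player uses a uniformly random pure strategy, and let $\phi_I$ be evaluated at the action it prescribes. Conditionally on the leaf $t$ and the sample $Y$, the vectors $\phi_I$ on the path to $t$ are fixed. Those off the path remain independent and have mean zero.

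*Low infosets.* Let both players use uniformly random pure strategies, and form
$$X=Y\sum_{I\text{ low}}\ \sum_{J\text{ adjacent to }I\text{ under }o}\phi_I\,\langle\phi_J,z\rangle .$$
The analyst can compute $X$ from the profile, the report, and $Y$. Every pair $(I,J)$ on the path is adjacent. So the conditional mean of $X$ is $Y\langle\psi_2(t),z\rangle\sum\phi_I$, where the sum is over low $I$ on the path.

To bound the second moment of $\langle a,X\rangle$, group its terms by $(I,J)$, treating all on-path infosets of a player as a single index. Distinct groups are conditionally orthogonal, and each has at most $A$ terms. Each term has magnitude at most $2\|a_I\|_2$. By Cauchy–Schwarz within groups,
$$\mathbb E\langle a,X\rangle^2\le4AV,\qquad\text{and also}\qquad|\langle a,X\rangle|\le2WB .$$
We average $X$ over $m$ simulations, shared by all $\kappa$ queries.

*High infosets.* For a move $(J,\pi)$ of player 2, let
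$$\varrho(J,\pi)=1+\frac1{2A}\sum\langle\phi_{J'}(\pi'),z\rangle,$$
where the sum is over her moves up to and including $(J,\pi)$. There are fewer than $A$ terms, so $0<\varrho<2$. The average of $\varrho(J,\pi)$ over $\pi$ is its value at her preceding move, or 1 if there is none.

Let $\sigma_z$ choose $\pi$ at $J$ with probability proportional to $\varrho(J,\pi)$. Its likelihood ratio against uniform play at $t$ is $\varrho(t)$, the value of $\varrho$ at her last move on the path (or 1). If $z_0$ is the coordinate of $z$ at her dummy, then
$$\langle\psi_2(t),z\rangle=2A\varrho(t)+z_0-2A .$$

Toss a fair coin. On heads, player 2 uses $\sigma_z$ and we set $\omega=4A$. On tails, she plays uniformly and we set $\omega=2(z_0-2A)$. Player 1 uses a uniformly random pure strategy. Form
$$X'=\omega Y\sum_{I\text{ high}}\phi_I .$$
Its mean is $\bar{\mathbb E}[Y\langle\psi_2(t),z\rangle\sum\phi_I]$, where the sum is over high $I$ on the path. Thus $\mathbb EX+\mathbb EX'$ is the required vector.

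We have $|\omega|\le6A$, every high $I$ has $n_o(I)=\kappa$, and every leaf is at most twice as likely as under uniform play. The same grouping gives
$$\mathbb E\langle a,X'\rangle^2\le72A^3V/\kappa,\qquad|\langle a,X'\rangle|\le6AWB/\kappa .$$
We average $X'$ over $\lceil m/\kappa\rceil$ simulations per query. Counting both parts of $Mz$, the total is $m+2\kappa\lceil m/\kappa\rceil\le5m$.

*Error bound.* Apply Bernstein's inequality to each of the four averages, and use $W\le\sqrt m$. Except with probability $8e^{-\lambda}$,
$$|\langle a,\xi\rangle|\le CA^2\lambda\Big(\frac1m\sum_I(v_I+w_I^2)\|a_I\|_2^2\Big)^{1/2}.\tag{3}$$

*The pilot.* Let $\hat v_I$ be the average of $n_o(I)$ over $m$ uniform plays. Integrality and Lemma 1 give $n_o(I)\le n_o(I)^2\le W^2w_I^2\le mw_I^2$. By Bernstein's inequality, except with probability $2de^{-\lambda}$, every $I$ satisfies
$$|\hat v_I-v_I|\le v_I/2+3\lambda w_I^2 .$$
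Give each coordinate of $I$ the value $\eta_i=C'A^2\lambda\sqrt{(\hat v_I+\lambda w_I^2)/m}$. For a large enough constant $C'$, (3) implies (1). Each infoset has at most $A$ coordinates, and both $\sum_I\sqrt{v_I}$ and $\sum_Iw_I$ are at most $W$. This gives the bound on $\|\eta\|_1$. ∎

### A.3 Proofs for Section 3.4

The following lemma turns a bound on a product of noncommuting matrices into a bound on their sum. The use of complex interpolation for this purpose comes from Sutter et al. (2017). We prove directly the version we need.

**Lemma 2.** Let $B_1,\dots,B_k$ be real symmetric matrices of operator norm at most 2, let $P_1,\dots,P_k$ be coordinate projections, and let $0<\lambda\le k$. Suppose that
$$\Psi(\zeta)=P_k(\mathrm{Id}+\zeta B_k)\cdots P_1(\mathrm{Id}+\zeta B_1)$$
has norm at most $e^\lambda$ for all complex $|\zeta|\le1$. Then every real unit vector $v$ fixed by all the $P_l$ satisfies $|\sum_lv^\top B_lv|\le4\sqrt{\lambda k}$.

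*Proof.* Let $f(\zeta)=e^{2k\zeta^2}v^\top\Psi(\zeta)v$. Then $f(0)=1$ and $f'(0)=\sum_lv^\top B_lv$. For real $y$,
$$\|\mathrm{Id}+iyB_l\|\le\sqrt{1+4y^2}\le e^{2y^2},$$
so $|f(iy)|\le1$. On the circle of radius $h=\sqrt{\lambda/k}$ we have $|f|\le e^{3\lambda}$.

On the right half-disc of radius $h$, the function $\frac2\pi\arg\frac{h+i\zeta}{h-i\zeta}$ is bounded and harmonic. It equals 0 on the open diameter and 1 on the open arc. Since $\log|f|$ is subharmonic and bounded above, the maximum principle gives
$$\log|f(x)|\le3\lambda\cdot\tfrac4\pi\arctan(x/h)\qquad(0<x<h).$$
Dividing by $x$ and letting $x\to0$ yields $f'(0)\le12\lambda/(\pi h)\le4\sqrt{\lambda k}$. The same argument applies to $f(-\zeta)$. ∎

**Proof of Proposition 3.** Put $\gamma=k^{-7}$. Each probabilistic statement below fails with conditional probability at most $8e^{-\lambda}$. We use $(d\rho\lambda/\alpha)^{O(1)}$ such statements. For large $C$ they all hold with probability at least $1-\delta$, and we assume that they do.

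Initially $-D\preceq M-\hat M\preceq D$. We show that an epoch preserves this property and halves $\Lambda=\operatorname{tr}D>\alpha$.

Put $R_l=M-M_l$. The constraint in the fitting step gives $-2D\preceq R_l\preceq2D$, and hence
$$\|R_ly\|_1\le2\Lambda\|y\|_\infty\quad\text{for all }y.\tag{4}$$
Since $D\succeq F$, property (1) shows that an answer error $e=\operatorname{ans}(x)-Mx$ satisfies
$$|\langle a,D^{-1}e\rangle|\le\gamma\|a\|_2\tag{5}$$
for each direction $a$ fixed in advance. Coordinate directions give $\|e\|_1\le\gamma\Lambda$.

*Step 1: comparison with noiseless probes.* Let $\bar x_l$ obey (2) with exact answers and the same Gaussians:
$$\bar x_l=P_l(\mathrm{Id}+\zeta D^{-1}R_l)\bar x_{l-1}+g_l .$$
Given the history before a set of probes is drawn, their noiseless versions are i.i.d. centered Gaussians.

Let $\mathcal L$ be a linear functional fixed before the probe is drawn. Write $\mathcal L(\bar x_l)=\sum_{h,q}\langle a_{h,q},g_{h,q}\rangle$, where $g_{h,q}$ is the coefficient of $\zeta^q$ in $g_h$. Its variance is $\sum\|a_{h,q}\|_2^2$.

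The difference $x_l-\bar x_l$ obeys the same linear recursion, with $g_0$ replaced by 0 and $g_h$ replaced by $\zeta P_hD^{-1}e_h$. Here $e_h$ collects the answer errors at step $h$. At most $k^2$ answers are involved, so (5) and Cauchy–Schwarz give
$$|\mathcal L(x_l)-\mathcal L(\bar x_l)|\le\gamma k\cdot\operatorname{sd}\big(\mathcal L(\bar x_l)\big).\tag{6}$$

We prove by induction on $l$ that
$$\text{every entry of every coefficient of }\bar x_l\text{ has standard deviation at most }5l+1\le6k.\tag{7}$$
This holds for $l=0$. Assume it through $l-1$. By (6), the entries of probes of order below $l$ are within $6\gamma k^2$ of their noiseless values. By the Gaussian tail bound, they have magnitude at most $6k(\sqrt{2\lambda}+\gamma k)\le k^2$. Each such bound uses only earlier answers, so no query in stage $l$ leaves the cube.

*Step 2: the fit generalizes.* Write $x^{(q)}$ and $\bar x^{(q)}$ for the coefficients of $x_{l-1}$ and $\bar x_{l-1}$. There are at most $k$ of each. The matrix $M$ is feasible in the fitting step. Hence the average of $\sum_q\|R_lx^{(q)}\|_1$ over the fitting probes is at most $2k\gamma\Lambda$. By (4), the average of $\sum_q\|R_l\bar x^{(q)}\|_1$ is at most
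$$2k\gamma\Lambda+12\gamma k^3\Lambda\le14\gamma k^3\Lambda .$$

For each $q$, consider
$$\Phi_q=\sup_{\|v\|_1\le1}\Big(\mathbb E|\langle v,\bar x^{(q)}\rangle|-\text{average of }|\langle v,\bar x^{(q)}\rangle|\text{ over the }\nu\text{ probes}\Big).$$
By symmetrization and the contraction principle, $\mathbb E\Phi_q$ is at most twice the expected $\ell_\infty$ norm of the sample mean of $\bar x^{(q)}$. Thus $\mathbb E\Phi_q\le12k\sqrt{2\log(2d)/\nu}$. Also, $\Phi_q$ is $6k/\sqrt\nu$-Lipschitz in the underlying standard Gaussians. So $\Phi_q\le26k\sqrt{\lambda/\nu}$.

Apply this bound to the rows of $R_l$, whose $\ell_1$ norms total at most $2\rho$. For a fresh noiseless probe,
$$\mathbb E\sum_q\|R_l\bar x^{(q)}\|_1\le14\gamma k^3\Lambda+52\rho k^2\sqrt{\lambda/\nu}\le15\gamma k^3\Lambda .$$
Let $s_{i,q}$ be the standard deviation of $(D^{-1}R_l\bar x^{(q)})_i$ for such a probe. A centered Gaussian has standard deviation $\sqrt{\pi/2}$ times its mean magnitude, so
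$$\sum_{i,q}D_{ii}\,s_{i,q}\le19\gamma k^3\Lambda.\tag{8}$$

*Step 3: the test.* The test probes are drawn after $M_l$ is fixed. By (5) and (6), the tested quantity $(\operatorname{ans}(x^{(q)})-M_lx^{(q)})_i/D_{ii}$ is within $\gamma ks_{i,q}+\gamma$ of a centered Gaussian with standard deviation $s_{i,q}$. These Gaussians are independent across the $k$ probes.

If $s_{i,q}\ge4$, then except with probability $2^{-k}$, one of them has magnitude at least $s_{i,q}/2$. This puts $i$ in $S_l$. So every coordinate outside $S_l$ has $s_{i,q}<4$ for all $q$. Passing from $\bar x_{l-1}$ to $\bar x_l$ therefore adds at most $4+1$ to any standard deviation, which proves (7).

In the other direction, all these Gaussians have magnitude at most $\sqrt{2\lambda}\,s_{i,q}$. Thus $i\in S_l$ forces $s_{i,q}\ge1/k$ for some $q$. Summing (8) over the $k$ stages gives
$$\sum_{i\in S}D_{ii}\le19\gamma k^5\Lambda=19\Lambda/k^2 .$$
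Since $\operatorname{tr}F\le\alpha/4$ and $k\ge4096$, the new trace is at most $\Lambda/8+\Lambda/8+\Lambda/4=\Lambda/2$.

*Step 4: the new certificate.* Let $B_l=D^{-1/2}R_lD^{-1/2}$, so that $\|B_l\|\le2$, and define $\Psi$ as in Lemma 2. The polynomial $\bar x_k$ equals $D^{-1/2}\Psi(\zeta)D^{1/2}g_0$ plus terms independent of $g_0$. By (7), every row of every coefficient of $D^{-1/2}\Psi D^{1/2}$ has Euclidean norm at most $6k$.

The diagonal entries of $D$ lie between $\alpha/(8d)$ and $3\rho d$. Hence, for $|\zeta|\le1$ and large $C$,
$$\|\Psi(\zeta)\|\le6k(k+1)\sqrt d\,\sqrt{24\rho d^2/\alpha}\le e^\lambda .$$

Let $\bar B=\frac1k\sum_lB_l$. Split any vector as $v=v'+v''$, with $v'$ supported off $S$ and $v''$ supported on $S$. Lemma 2 with $k=4096\lambda$, together with $\|\bar B\|\le2$, gives
$$|v^\top\bar Bv|\le\tfrac1{16}\|v'\|^2+4\|v'\|\|v''\|+2\|v''\|^2\le\tfrac18\|v'\|^2+66\|v''\|^2 .$$
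Conjugating by $D^{1/2}$ shows that the updated $D$ certifies $M-\frac1k\sum_lM_l$.

There are $O(\lambda)$ epochs. Each has $O(k^2)$ rounds of at most $\nu k$ queries, which gives the stated counts. ∎

### A.4 Proofs for Section 4

**Proof of Theorem 1, upper bound.** Take $\kappa=\lceil\varepsilon^{-2}\rceil$, $\alpha=\varepsilon/A$, $\rho=8A$, and $\delta=1/12$, with $\lambda$ as in Proposition 3. Apply Proposition 2 with
$$m=\lceil CA^8\lambda^{21}K(\kappa)/\varepsilon^2\rceil .$$
Then $\|\eta\|_1\le\alpha/(8k^9)$, except with probability $2de^{-\lambda}\le1/12$.

Each round of **Refine** splits into $(A\lambda)^{O(1)}$ batches of at most $\kappa$ queries, and each batch costs at most $5m$ simulations. By Propositions 1 and 3, the resulting model has error at most $\varepsilon$. Running the procedure for both players' payoffs has failure probability at most $1/3$. ∎

**Proof of Theorem 1, lower bound.** In this proof, put $\gamma=144\varepsilon$ and $\kappa=\lfloor1/(8\gamma^2)\rfloor\ge1$. Dividing the cap by a factor divides $K$ by at most that factor, so $K(\kappa)\ge cK(\lceil\varepsilon^{-2}\rceil)$.

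*Step 1: selecting leaves.* Fix a maximizer in Definition 2. By symmetry, assume that player 1's infosets contribute at least half of the sum. For each report $o$ and each pair $(I,J)$ adjacent under $o$, with $I$ belonging to player 1, fix a leaf that witnesses the adjacency.

The *depth* of an infoset is the number of moves its owner makes up to and including it. Dummies have depth 0. Draw the following uniformly and independently:

- pure strategies $\tau_1$ and $\tau_2$;
- depths $h_j\in\{0,\dots,A_j-1\}$;
- a color in $\{1,\dots,\kappa\}$ for each infoset of player 2.

A triple $(o,I,J)$ *survives* if $I$ and $J$ have depths $h_1$ and $h_2$, and its witness is consistent with $\tau_1$ and $\tau_2$. This happens with probability at least $A^{-2}$.

Let $n'_o(I)\le n_o(I)$ be the number of colors among the $J$ for which $(o,I,J)$ survives. Among $n_o(I)$ fixed neighbors of $I$, each has a unique color with probability at least $(1-1/\kappa)^{\kappa-1}\ge1/3$. Hence $\mathbb En'_o(I)\ge n_o(I)/(3A^2)$.

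For $0\le y'\le y$ with $y>0$, we have $\sqrt{y'}\ge y'/\sqrt y$. So some outcome of the draws satisfies
$$W:=\max_p\sum_I\sqrt{\sum_op_on'_o(I)}\ \ge\ \frac{\sqrt{K(\kappa)}}{6A^2}.\tag{9}$$
Fix this outcome, and discard every $I$ for which all $n'_o(I)$ vanish. From now on, $p$ and $w_I$ are those of Lemma 1 for the array $n'$.

For each $o$, each $I$, and each color counted by $n'_o(I)$, keep one surviving triple. Let $Z$ be the set of their witnesses. A leaf determines its report and its infosets of depths $h_1$ and $h_2$. So each $t\in Z$ corresponds to exactly one kept triple $(o_t,I_t,J_t)$. Let $i_t$ be the color of $J_t$.

*Step 2: the games.* The numbers
$$\mu(t)=\frac{p_{o_t}}{w_{I_t}W}\qquad(t\in Z)$$
sum to $\sum_Iw_I^2/(w_IW)=1$. Let Nature draw $t$ from $\mu$ and follow a fixed pure plan consistent with $t$. By Kuhn's theorem, this mixture is equivalent to a choice of distributions at the chance nodes. These distributions satisfy $r_0(t)\ge\mu(t)$ on $Z$.

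Let $Q_{I,i}$ be the sum of $p_{o_t}$ over leaves $t\in Z$ with $(I_t,i_t)=(I,i)$. Then $\sum_iQ_{I,i}=w_I^2$. Call $(I,i)$ *heavy* if $Q_{I,i}\ge w_I^2/(2\kappa)$, and give it the weight
$$\omega_{I,i}=\frac{Q_{I,i}}{w_IW}.$$
The total weight $\Omega$ of the heavy pairs lies in $[1/2,1]$.

Let $\theta$ assign a sign to each heavy pair. Player 1 receives $Y\in\{-1,1\}$ and player 2 receives $-Y$. If $t\in Z$ has $p_{o_t}>0$ and $(I_t,i_t)=(I,i)$ is heavy, define the mean $u(t)$ of $Y$ by
$$r_0(t)\,u(t)=\frac{\gamma\,\theta_{I,i}\,p_{o_t}}{W\sqrt{Q_{I,i}}}.$$
All other leaves have mean zero. Then $|u(t)|\le\gamma w_I/\sqrt{Q_{I,i}}\le\gamma\sqrt{2\kappa}\le1/2$. Write $U_\theta$ for player 1's payoff function.

*Step 3: separation.* Let $L(\theta,\theta')$ be the total weight of the pairs on which $\theta$ and $\theta'$ differ.

Player $j$ can follow $\tau_j$ everywhere except at a chosen set of her infosets of depth $h_j$. In this way the players realize the payoff $\sum_{t\in Z}r_0(t)u(t)x_{I_t}y_{J_t}$ for any zero-one vectors $x$ and $y$. If $h_j=0$, only the zero vector is unavailable, and there this form vanishes.

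A sign vector is a difference of two zero-one vectors, so passing to sign vectors loses at most a factor of 4. Let $y_J=\epsilon_i$ for every $J$ of color $i$, with independent uniform signs $\epsilon_i$, and choose the signs $x_I$ optimally. Khintchine's inequality gives
$$4\|U_\theta-U_{\theta'}\|_\infty\ge\frac\gamma W\sum_I\mathbb E\Big|\sum_i\sqrt{Q_{I,i}}\,(\theta_{I,i}-\theta'_{I,i})\epsilon_i\Big|\ge\frac{\sqrt2\gamma}W\sum_I\Big(\sum_{i:\,\theta_{I,i}\ne\theta'_{I,i}}Q_{I,i}\Big)^{1/2},$$
where the inner sums run over heavy pairs. Each of the last inner sums is at most $w_I^2$, so its square root is at least the sum divided by $w_I$. Therefore
$$\|U_\theta-U_{\theta'}\|_\infty\ge\gamma L(\theta,\theta')/3.\tag{10}$$

*Step 4: information.* Fix a pure profile. The probability $q_o$ of report $o$ does not depend on $\theta$. The outcome $(o,\pm1)$ has probability $(q_o\pm f_o)/2$, where $f_o$ is the sum of $r_0(t)u(t)$ over leaves with report $o$ that are consistent with the profile. We have $|f_o|\le q_o/2$.

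Flipping $\theta_{I,i}$ changes at most one term of each $f_o$, by $2\gamma p_o/(W\sqrt{Q_{I,i}})$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}_{I,i}\le\sum_t\frac{8\gamma^2p_{o_t}^2}{W^2Q_{I,i}\,q_{o_t}}.$$
The sum is over consistent leaves $t\in Z$ with $(I_t,i_t)=(I,i)$ and $p_{o_t}>0$. Since $\mu\le r_0$ on $Z$,
$$\sum_{I,i}\omega_{I,i}\mathrm{KL}_{I,i}\le\frac{8\gamma^2}{W^2}\sum_{o:\,q_o>0}\frac{p_o}{q_o}\sum_{\substack{t\in Z\text{ consistent}\\o_t=o}}\mu(t)\le\frac{8\gamma^2}{W^2}.$$
This holds for every profile. By the chain rule, the same weighted sum for $m$ adaptive simulations is at most $8m\gamma^2/W^2$. Pinsker's inequality and Cauchy–Schwarz then bound the weighted sum of total variation distances by $2\gamma\sqrt m/W$.

Draw $\theta$ uniformly. Any estimator $\hat\theta$ errs on a pair with probability at least half of one minus the average total variation distance for that pair. Thus
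$$\mathbb EL(\theta,\hat\theta)\ge\Omega/2-\gamma\sqrt m/W .$$

Given a procedure that meets Definition 1, let $\hat\theta$ minimize $\|U_{\hat\theta}-\hat U_1\|_\infty$. When the procedure succeeds, (10) gives $L\le6\varepsilon/\gamma=1/24$. So $\mathbb EL\le1/24+\Omega/3$. The two bounds imply $\gamma\sqrt m/W\ge1/24$. With (9), this gives $m\ge cK(\kappa)/(A^4\varepsilon^2)$. ∎

### A.5 Proofs for Section 5

**Proof of Corollary 1.** Consider a move of player $j$ at which she observes the events $E\subseteq E_j$. Treat her dummy as a move with $E=\emptyset$. For each outcome of $E$, this move has between 1 and $A$ infosets.

Such an infoset has degree zero under $o$ unless it agrees with $o$ on $E\cap L$. If it agrees, its degree lies between $\beta$ and $A^2\beta$, where $\beta=b(E_{3-j}\setminus(E\cup L))$. Indeed, the opponent's last move supplies at least $\beta$ neighbors, and each of her at most $A$ moves supplies at most $A\beta$.

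Up to powers of $A$, this move therefore contributes
$$b(E\setminus L)\sqrt{\min\{\beta,\kappa\}}\ \sum_y\sqrt{p(y)}$$
to the sum in Definition 2. Here $y$ ranges over the outcomes of $E\cap L$, and $p(y)$ is the marginal of $p$. The uniform distribution maximizes this quantity for all moves at once. Its square is then $b(E)\,b(E\setminus L)\min\{\beta,\kappa\}$.

Adding an event $e$ to $E$ multiplies $b(E)\,b(E\setminus L)$ by at least $b_e$, and divides the minimum by at most $b_e$. So each player's last move dominates her other moves. Theorem 1 completes the proof. ∎

**Proof of Proposition 4.** Let the two types be independent and uniform.

(a) Draw $\theta,\theta'\in\{-1,1\}^b$ uniformly. At types $(e_1,e_2)$ and actions $(\pi_1,\pi_2)$, player 1 receives a random sign with mean $4\varepsilon\,\theta_{e_1}\theta'_{e_2}\pi_1\pi_2$, and player 2 receives zero. The profile $(x,y)$ then has payoff
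$$U(x,y)=4\varepsilon\langle\theta,x\rangle\langle\theta',y\rangle/b^2 .$$

A sign with mean $U$ has divergence at most $U^2$ from a fair sign. For a fixed profile, $\mathbb EU^2=16\varepsilon^2/b^2$. Hence $m$ profiles chosen in advance give mutual information at most $16m\varepsilon^2/b^2$ between $(\theta,\theta')$ and the data.

If $\hat U$ is accurate within $\varepsilon$, its maximizer $(x,y)$ has $U(x,y)\ge2\varepsilon$, so $|\langle\theta,x\rangle|\ge b/2$. For $x$ independent of $\theta$, this event has probability at most $2e^{-b/8}$. Fano's inequality gives
$$16m\varepsilon^2/b^2\ge\tfrac23\big(b/8-\log2\big)-\log2\ge b/24 .$$

(b) Let every payoff equal 1, and suppose $m\le b^2/100$. Average the TE-EGTA estimate over all pure profiles. Each type pair contributes its empirical frequency times the fraction of its four leaves that were visited.

This average is at most $1/4+f$, where $f$ is the fraction of simulations whose type pair occurs more than once. The types do not depend on the submitted profiles, so $\mathbb Ef\le m/b^2\le1/100$. With probability at least $0.96$ we have $f\le1/4$, and then some profile has error at least $1/2$. ∎
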